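# Message Complexity Thresholds for the Verification of Inductively Defined Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication makes safety verification undecidable on an inductively defined architecture. We consider *linked* definitions with infinitely many instances: each rule creates one finite-state component, which shares a link with the components created by its recursive calls. The largest number of components within distance $r$ of a component then grows either as $r^d$, for a computable integer $d\ge1$, or at least exponentially. In the first case the threshold is exactly $n\log^{(d)}n$, where $\log^{(d)}$ is the $d$-fold logarithm. If all runs on $n$ components have $o(n\log^{(d)}n)$ interactions, the reachable configurations are effectively definable in WS$\kappa$S and safety is decidable. Under a bound $O(n\log^{(d)}n)$, safety is undecidable. In the second case it is undecidable under a linear bound. For systems that may run forever on architectures of growth $r^d$, we obtain a computable cut-off from a known diameter bound that is effectively below the threshold, and definable reachability when all Pareto-optimal runs have length $o(n\log^{(2d)}n)$.

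## 1 Introduction

The architecture of a parameterized system says which components may interact, and it can be specified apart from what the components do. Bozga and Iosif [3] specify architectures by inductive definitions with predicates of arbitrary arity. They prove safety of all instances at once, using invariants written in WS$\kappa$S, the weak monadic second-order logic of the tree of rule applications. Any such method is incomplete, because parametric safety is undecidable already for rings [1,20]. This leaves open which systems have a proof of this kind, and how the answer depends on the architecture.

The known decidable cases [2] mostly restrict the shape of the network or the form of the behaviors. Restrictions of the first kind include cliques and stars [10], and trees of bounded depth [7]. Restrictions of the second kind include a single valueless token [8], pebble passing on networks defined by grammars [4], and a bounded number of phases [7]. Distributed algorithms, however, are usually compared by their message complexity. The standard undecidability proofs run long computations on few components, so they do not tell whether *efficient* systems can be verified.

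For lines and rings, the answer is suggested by classical results. A one-tape Turing machine that runs in time $o(n\log n)$ has bounded crossing sequences and accepts a regular language [12,13,16,22]. Gajser [9] proved that reasonable time bounds below $n\log n$ can be verified algorithmically, and that larger ones cannot. Mansour and Zaks [17] found the same gap in the bit complexity of rings with a leader. For machines that walk on trees, a bound on the number of visits is imposed as a separate restriction [6]. We are not aware of a threshold result for a general class of architectures.

In this paper we show that $n\log n$ is the first level of an infinite hierarchy of thresholds, and that the level is determined by the geometry of the architecture. Consider the following rules, where $C(x)$ creates a component and the tuples between angle brackets are links:

$$
\begin{aligned}
\mathit{Start}() &\leftarrow \nu x\,\nu y.\ \langle (x,y)\rangle\,(C(x),\mathit{Lane}(y,x)) &&(1)\\
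\mathit{Lane}(x,e) &\leftarrow \nu y.\ \langle (x,y)\rangle\,(C(x),\mathit{Lane}(y,e)) &&(2)\\
\mathit{Lane}(x,e) &\leftarrow \langle (x,e)\rangle\,(C(x)) &&(3)\\
\mathit{Lane}(x,e) &\leftarrow \nu y.\ \langle (x,y),(e,x)\rangle\,(C(x),\mathit{Lane}(y,x)) &&(4)
\end{aligned}
$$

Rules (1)–(3) define rings. Rule (4) creates an express station, linked to the previous express station $e$. With this rule, a ball of radius $r$ may contain $\Theta(r^2)$ components instead of $\Theta(r)$. The stretches between express stations can serve as padding, so that the express lane carries many messages at a small cost per component. As a result, adding rule (4) lowers the threshold from $n\log n$ to $n\log\log n$.

Our results concern *linked* definitions with infinitely many instances. In a linked definition, each rule creates one component, which shares a link with the component of each recursive call. This is the analogue of the progress and connectivity conditions of separation logic [14]. It holds for the rules above and for the trees with linked leaves of [3]. For every such definition, Theorems 1, 3 and 4 give the following classification, where $n$ is the number of components.

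| Largest ball of radius $r$ | Safety is decidable if all runs have length | Safety is undecidable for run length |
|---|---|---|
| $\Theta(r)$ | $o(n\log n)$ | $O(n\log n)$ |
| $\Theta(r^2)$ | $o(n\log\log n)$ | $O(n\log\log n)$ |
| $\Theta(r^d)$ | $o(n\log^{(d)}n)$ | $O(n\log^{(d)}n)$ |
| exponential or unbounded | – | $O(n)$ |

No other growth rate occurs, and the row can be computed from the rules. Below the threshold, the set of reachable configurations is itself a computable WS$\kappa$S invariant. At the threshold, some safe system has no inductive invariant in this logic that proves it safe.

Two further results apply to systems that run forever, on linked architectures of growth $\Theta(r^d)$. A known bound on the diameter of the state space, effectively below the same threshold, gives a computable cut-off (Theorem 2). If the runs that are Pareto-optimal in their use of links have length $o(n\log^{(2d)}n)$, reachability is again definable (Theorem 3). We do not know whether the exponent $2d$ is optimal.

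Several ingredients are classical. Splicing runs along crossing sequences, and counting these sequences in a smallest witness, come from [12,13,16,22]. Measuring against a least loaded cut follows [17]. Halving passes are used as in [9], nested paths appear in the distributed lower bounds of [5], and runs of bounded local depth are used for acceleration in [15]. Our branching condition is the expansiveness of context-free grammars [11]. The new steps are a decomposition of rewriting trees that accounts for the long links created by parameters, the resulting iterated-logarithm bound, and a protocol that meets this bound on every linked architecture.

## 2 Architectures and Runs

For $x\ge1$, let $\lambda_0(x)=x$ and $\lambda_{j+1}(x)=\max(1,\log_2\lambda_j(x))$. We also set $\lambda_\infty(x)=1$. For $y\ge2$ and finite $j$, an induction on $j$ gives

$$\lambda_j(x)\le x,\qquad \lambda_j(yx)\le y\,\lambda_j(x),\qquad \lambda_{j+1}(x^2)\le 2\lambda_{j+1}(x).\tag{5}$$

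We write $\exp_j$ for the $j$-fold iterate of $x\mapsto 2^x$.

A *rewriting system* $\mathcal R$ is a finite set of rules

$$A(x_1,\dots,x_a)\leftarrow \nu y_1\dots\nu y_m.\ \langle\Gamma\rangle\,\big(C(z),A_1(\vec u_1),\dots,A_k(\vec u_k)\big),$$

where $\Gamma$ is a finite set of tuples of variables. Each of these tuples, and each $\vec u_i$, consists of distinct variables among the $x$'s and $y$'s. The start predicate has no parameters and occurs in no rule body. Let $\kappa$ bound the number $k$ of calls in a rule, and let $\alpha$ bound the length of the tuples in $\Gamma$.

A *rewriting tree* is a finite tree labeled by rules. Its root has a rule of the start predicate, and the $i$-th child of a node has a rule of the predicate $A_i$ called there. As in [3], we assume that, in every rewriting tree, each variable introduced by $\nu$ is passed to exactly one atom $C(\cdot)$. Thus each variable of each node denotes a node, and we identify nodes with *components*.

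Each tuple of $\Gamma$ at a node yields a *link*. The link has a *name*, which is the rule and tuple it comes from, and a tuple of distinct *participants*. Links with the same name and participants are identified. A rewriting tree with its links is an *instance* of $\mathcal R$.

**Assumption 1.** $\mathcal R$ has infinitely many instances and is *linked*. This means that $z=x_1$ in all rules except those of the start predicate, and that, in every rule and for every call $A_i(\vec u_i)$, some tuple of $\Gamma$ contains both $z$ and the first variable of $\vec u_i$.

Two components are *adjacent* if they share a link. By Assumption 1, each node is adjacent to its children, through links that can be recognized by their names and positions. The *growth* $g(r)$ is the supremum, over all instances, of the size of a ball of radius $r$. The system $\mathcal R$ has *bounded degree* if $g(1)$ is finite.

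**Definition 1.** A *system* $\mathcal S$ over $\mathcal R$ consists of a finite set $Q$ of states, an initial state for each rule and, for each link name with $k$ positions, a set of *interactions* contained in $(Q\times Q)^k$.

In the notation of [3], each rule has its own component type, each transition has a port, and each link stands for a sum of products of ports.

An *event* is a link together with an interaction of its name. It prescribes one transition for each participant. A *run* is a finite sequence of events in which the transitions of every component form a path from its initial state. The *load* of a component is the number of events in which it takes part. A *configuration* assigns a state to each component.

Rewriting trees and configurations are encoded by set variables of WS$\kappa$S. The statement that given nodes form a link with a given name is definable in this logic [3, §4.4]. Definable sets of labeled trees are effectively the regular ones, so the logic is decidable [21]. The *parametric safety problem* asks, given $\mathcal S$ and a WS$\kappa$S formula $\mathit{Bad}$, whether no run on any instance ends in a configuration that satisfies $\mathit{Bad}$. Mutual exclusion and deadlock freedom are special cases.

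**Definition 2.** A run is *economical* if no run to the same configuration fires every link at most as often, and some link less often. Taking suprema over the instances with at most $n$ components, we let

- $\mathrm{msg}(n)$ be the largest length of a run,
- $\mathrm{eco}(n)$ be the largest length of an economical run,
- $\mathrm{diam}(n)$ be the largest length of a shortest run to a reachable configuration.

Shortest runs are economical, so $\mathrm{diam}\le\mathrm{eco}\le\mathrm{msg}$. An economical run repeats no configuration, so $\mathrm{eco}(n)$ is always finite.

*Example 1.* For the dining philosophers on a ring, $\mathrm{msg}(n)$ is infinite. Deleting a completed meal from a run leaves a run to the same configuration. Hence an economical run contains no completed meal, and $\mathrm{eco}(n)=O(n)$. The same bound holds for a ring of two-state components that pass a single token, since a full round can be deleted. ∎

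## 3 The Growth of an Architecture

Until Theorem 1, we assume that $\mathcal R$ has bounded degree. Each component then lies in a bounded number of links.

### 3.1 Wired Trees

Let $t_w$ be the subtree of a rewriting tree $t$ at node $w$. A link *crosses* $w$ if it has participants both inside and outside $t_w$. Let $X(w)$ be the set of these links. Each of them contains a component denoted by a parameter of $w$, so $|X(w)|\le c$ for a computable constant $c$.

A *wiring* of $t$ numbers the links of each set $X(w)$. We call the numbers *slots*. Given a wiring, we label $w$ with its rule and with one record for each link that contains $w$, crosses $w$ or crosses a child of $w$. The record gives the name of the link, the position of $w$ in it, if any, and its slots at $w$ and at the children of $w$. The labels range over a finite alphabet, and all links can be recovered from them by following slots.

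The set $\mathcal L$ of wired trees is definable in WS$\kappa$S. We fix a deterministic bottom-up automaton for $\mathcal L$ and consider only the states that occur in accepted trees. We may assume that the state at $w$ also lists, for each slot, the name of the link and the positions occupied by nodes of $t_w$.

A *factor* is a subtree $t_u$, or a *context* $t[u,v)=t_u\setminus t_v$, where $v$ is a proper descendant of $u$. The node $u$ is the *top* of the factor, and the path from $u$ to $v$ is the *spine* of the context. The *type* of $t_u$ is the state at $u$. The type of $t[u,v)$ consists of the states at $u$ and $v$, and of the partial bijection that pairs the two slots of each link in $X(u)\cap X(v)$.

There are finitely many types, and the type of a concatenation of contexts is determined by their types. Replacing a factor by one of the same type, taken from any tree of $\mathcal L$, gives a tree of $\mathcal L$. It also preserves the type of every enclosing factor.

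A *boundary link* of a factor $F$ has participants both in $F$ and outside $F$. We identify it by its slot at $u$ or, if it does not cross $u$, by its slot at $v$. The type of $F$ determines which slots hold boundary links, and which of their positions lie in $F$. A link that passes over a context without meeting it is *not* a boundary link. For instance, the closing link of a ring is not a boundary link of any inner segment.

### 3.2 Combs and Chains

**Definition 3.** A *$0$-comb* is a single node, its root. A *$j$-comb*, for $j\ge1$, is a nonempty path that starts at the root, and each of whose nodes is joined to the root of its own $(j-1)$-comb. This path has *level* $j$. A comb is *$m$-full* if all its paths of positive level have $m$ nodes.

A graph is *$b$-embedded* in a set of components if its nodes are mapped injectively into the set, and neighbors are mapped to components joined by a path of length at most $b$ within the set.

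A factor $F$ *carries $j$-combs* if there is $b$ such that, for every $m$, an $m$-full $j$-comb is $b$-embedded in some factor of the type of $F$, with its root within distance $b$ of the top. Every factor carries $0$-combs. If a factor contained in $F$ carries $j$-combs, then so does $F$: replace that factor, and reach it from the top of $F$ along the tree.

Consider the directed graph on states that has an edge from the state of each node of a tree of $\mathcal L$ to the state of each of its children. The *height* of a state, or of a node in that state, is the largest number of strongly connected components met by a path that starts there. We call $\mathcal R$ *branching* if some node of a tree of $\mathcal L$ has two children of its own height.

**Lemma 1.** *If $\mathcal R$ is branching, there is $b$ such that perfect binary trees of all heights are $b$-embedded in instances of $\mathcal R$.*

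*Proof.* Let a node in state $s$ have two children of its own height. Their states lie in the strongly connected component of $s$, so each child can be continued down to a hole in state $s$. We obtain a tree with two holes, whose root and holes are all in state $s$. Substitute it repeatedly into its own holes, and complete the result to a tree of $\mathcal L$. The roots of the copies form a perfect binary tree. Neighbors in it are joined by tree paths of bounded length, which are paths of the instance by Assumption 1. ∎

**Definition 4.** Consecutive contexts $P_k=t[e_{k-1},e_k)$, for $1\le k\le L$, form a *chain* if every link that meets their union crosses at most two of the nodes $e_0,\dots,e_L$.

Fix $B\ge2$. A *part* is a factor or a single node. A single node has a *$(j,0)$-decomposition*, for every $j\ge0$. A part has a *$(j,s+1)$-decomposition* if

1. it is a disjoint union of at most $B$ parts that have $(j,s)$-decompositions, or
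2. $j\ge1$ and it is the union of a chain whose pieces have $(j-1,s)$-decompositions.

We call $j$ the *rank* and $s$ the *depth*. Both can be increased freely. A part with a $(0,s)$-decomposition has at most $B^s$ nodes.

**Lemma 2.** *If $\mathcal R$ is not branching, one can compute $B$ and $s_0$ such that every tree of $\mathcal L$ has a $(j,s_0)$-decomposition, for some $j\le s_0$ such that the tree carries $j$-combs.*

*Proof.* Call $t[u,v)$ *flat* if $u$ and $v$ have the same height, and a *block* if moreover $v$ is a child of $u$. As $\mathcal R$ is not branching, the subtrees that hang off the spine of a flat context have a smaller height than the spine. We decompose every subtree and every flat context $F$ recursively, with a rank $j(F)$ such that $F$ carries $j(F)$-combs. Single nodes get rank $0$.

*Subtrees and blocks.* Let $z$ be the lowest node of $t_u$ that has the height of $u$. Then $t_u$ is the union of the flat context $t[u,z)$, if $z\ne u$, the node $z$, and the subtrees at the children of $z$. A block is the union of its top and its side subtrees. In both cases, $j(F)$ is the largest rank of these parts.

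*Other flat contexts.* Let $F=t[u,v)$ and $\Theta=X(u)\cap X(v)$. We choose spine nodes $e_0=u,e_1,\dots,e_L=v$ as follows. If some link of $X(e_k)\setminus\Theta$ crosses a spine node below $e_k$, then $e_{k+1}$ is the lowest spine node crossed by such a link. Otherwise $e_{k+1}$ is the spine node that follows $e_k$. Let $P_k=t[e_{k-1},e_k)$. The spine nodes crossed by a link are consecutive. Therefore:

- **(a)** a link outside $\Theta$ crosses at most two of the nodes $e_k$;
- **(b)** each $P_k$ is a block or has a *bypass*, that is, a link outside $\Theta$ that crosses both $e_{k-1}$ and $e_k$.

Let $\theta_k$ be the type of $t[e_0,e_k)$, for $k\ge1$. Call $P_k$ *inner* if no link of $\Theta$ meets it, and $\theta_a=\theta_{a'}$ for some indices with $1\le a\le k-2$ and $k+1\le a'\le L$.

At most $c\alpha$ pieces are met by $\Theta$. If the second condition fails for $k$, then $k$ is the first index with type $\theta_k$, the index after it, or the last index with that type. So the number of pieces that are not inner is bounded by a computable constant. By (a), each maximal sequence of consecutive inner pieces is a chain. Hence $F$ is the union of a bounded number of pieces and chains, and this determines $B$. We decompose the pieces recursively. We let $j(F)$ be the maximum of the numbers $j(P_k)$, for the pieces that are not inner, and $j(P_k)+1$, for the inner ones.

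It remains to show that $F$ carries $(j+1)$-combs when $P_k$ is inner and $j=j(P_k)$. Write $F=HGH'$, where $H=t[e_0,e_a)$ and $G=t[e_a,e_{a'})$, and $H'$ may be empty. For each $m$ we modify $G$ inside $P_k$, to obtain a context $G_m$ of the same type. For some $b$ independent of $m$, it will satisfy:

- **(i)** an $m$-full $j$-comb is $b$-embedded in $G_m$, avoids the top of $G_m$, and has its root within distance $b$ of the top;
- **(ii)** the top of $G_m$ is within distance $b$ of the parent of its hole.

Suppose first that $P_k$ is a block. If $j=0$, take $G_m=G$ and use the top of $P_k$ as the comb. Otherwise $j$ is the rank of a side subtree of $P_k$, which we replace by a subtree of the same type containing an $m$-full $j$-comb. The spine does not change, so (ii) holds.

If $P_k$ is not a block, we replace $P_k$ itself by a context of the same type containing such a comb. By (a), the bypass of $P_k$ crosses neither $e_{k-2}$ nor $e_{k+1}$. It therefore has a participant in $P_{k-1}$ and one in $P_{k+1}$. These two nodes remain adjacent after the replacement, because the type records which slots are joined. They are connected to the two ends of $G_m$ by tree paths that avoid the replaced piece, which gives (ii). In both cases, (i) follows by walking down the tree from the top of $G_m$.

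Since $H$ and $HG$ have the same type, the context $H(G_m)^mH'$ has the type of $F$. The tops of the $m$ copies of $G_m$, together with the combs in these copies, form an $m$-full $(j+1)$-comb. It is embedded with a constant that does not depend on $m$, and its root is at a fixed distance from the top.

Finally, we bound the depth. Every recursive call lowers the height, or passes from a subtree to a flat context, or passes from a flat context to a block or, by (b), to a flat context with a larger set $\Theta$. Since $|\Theta|\le c$, the depth is at most a computable constant $s_0$. The rank is at most the depth. ∎

**Theorem 1.** *For every rewriting system $\mathcal R$ that satisfies Assumption 1, exactly one of the following holds.*

1. *$g(r)=\Theta(r^d)$ for an integer $d\ge1$. In this case all trees of $\mathcal L$ have $(d,s_0)$-decompositions and, for some $b$, $m$-full $d$-combs are $b$-embedded in instances, for all $m$.*
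2. *$\mathcal R$ has bounded degree and, for some $b$, perfect binary trees of all heights are $b$-embedded in instances. In this case $g$ is exponential.*
3. *$\mathcal R$ has unbounded degree.*

*The case and the number $d$ are computable. In cases 2 and 3 we put $d=\infty$.*

*Proof.* The rewriting trees in which one component and all its neighbors are marked form a regular language. By Parikh's theorem [19], we can decide whether the number of marks is bounded, and compute the bound if it is. Assume that the degree is bounded. Branching can be read off the automaton for $\mathcal L$, and it gives case 2, by Lemma 1.

Otherwise, let $d$ be the least $j$ such that all trees of $\mathcal L$ have $(j,s_0)$-decompositions. For each $j$ this is a sentence of WS$\kappa$S, so $d$ is computable. We have $d\ge1$, because there are infinitely many instances. By Lemma 2 and the minimality of $d$, some tree carries $j$-combs for some $j\ge d$, hence also $d$-combs. An $m$-full $d$-comb has at least $m^d$ nodes within distance $dm$ of its root, so $g(r)=\Omega(r^d)$.

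For the upper bound, we show by induction on $s$ that balls of radius $r\ge1$, taken within a part that has a $(j,s)$-decomposition, have $O(r^j)$ nodes. A part $P$ has at most $2c\alpha+1$ nodes with a neighbor outside $P$. A ball of a larger part therefore meets $P$ in a subset of at most $2c\alpha+2$ balls of $P$ with the same radius. This settles bounded unions. In a chain, adjacent nodes lie in pieces whose indices differ by at most two. So a ball meets at most $4r+1$ pieces, and has $O(r^{j-1})$ nodes in each. ∎

## 4 The Parametric Safety Problem below the Threshold

In this section $d$ is finite and $\mathcal S$ is a system over $\mathcal R$. We show that a run which cannot be transferred to a smaller instance must be long.

### 4.1 Exchanging Factors

A *partial run* of a factor $F$ is a sequence of events on links that meet $F$, in which every component of $F$ follows a path from its initial state. Its *trace* is the subsequence of events on boundary links, each written as a slot and an interaction. Every run restricts to a partial run of $F$.

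Given a run $\rho$ and a number $K$, label each node with its final state and with a bit that tells whether its load is at least $K$. An *observer* is a deterministic bottom-up automaton that reads wired trees labeled in this way. The *profile* of $F$ in $\rho$ consists of the type of $F$, the trace of $\rho$ on $F$, and the effect of $F$ on the observer. The effect is a state for a subtree, and a function on states for a context.

The *extended profile* also contains a set of pairs $(\tau,\beta)$. A pair belongs to this set if some partial run of $F$

- has trace $\tau$ and ends in the same states on $F$ as $\rho$,
- fires each link that meets $F$ at most as often as $\rho$, and
- fires one of these links less often than $\rho$ if and only if $\beta=1$.

Such a trace $\tau$ is no longer than the trace of $\rho$. Hence, for a computable $D\ge1$ that does not depend on $K$, the factors whose trace has length at most $\ell$ have at most $\exp_1(D(\ell+1))$ profiles, and at most $\exp_2(D(\ell+1))$ extended profiles.

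**Lemma 3.** *Let $F$ and $F'$ be factors with the same profile in a run $\rho$ on $t$. The tree $t'$ obtained by replacing $F$ with a copy of $F'$ has a run $\rho'$, which the observer accepts if and only if it accepts $\rho$. If the extended profiles are also equal and $\rho$ is economical, then so is $\rho'$.*

*Proof.* The links of $t'$ are the links of $t$ that do not meet $F$, the links contained in $F'$, and one link for each boundary slot. A link of the last kind takes its inner participants from $F'$ and its outer participants from $t$.

Let $b_1\dots b_\ell$ be the common trace. Write the events of $\rho$ on links not contained in $F$ as $\mu_0b_1\mu_1\dots b_\ell\mu_\ell$. Write the events of $\rho$ on links that meet $F'$ as $\eta_0b_1\eta_1\dots b_\ell\eta_\ell$. Put

$$\rho'=\mu_0\eta_0\,b_1\,\mu_1\eta_1\dots b_\ell\,\mu_\ell\eta_\ell .$$

Each component of $t'$ performs the same sequence of transitions as the component of $t$ it comes from. So $\rho'$ is a run, and final states and loads are preserved. As $F$ and $F'$ have the same effect, the observer gives the same answer.

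Now suppose that the extended profiles are equal, and that a run $\pi$ witnesses that $\rho'$ is not economical. The restriction of $\pi$ to the copy of $F'$ gives a pair $(\tau,\beta)$ in the extended profile of $F'$, hence in that of $F$. Take a partial run of $F$ that realizes this pair, and splice it with the outer part of $\pi$ as above. The result is a run on $t$ that ends in the same configuration as $\rho$ and fires no link more often. If $\pi$ saves an event on a link that meets the copy of $F'$, then $\beta=1$, and the new run saves an event on a link that meets $F$. Otherwise it saves the same event as $\pi$. Thus $\rho$ is not economical. ∎

Call a run *$1$-irreducible* if any two factors with the same profile have the same number of nodes. Define *$2$-irreducible* in the same way, using extended profiles. By Lemma 3, among the runs accepted by an observer, those on instances of least size are $1$-irreducible. Among the accepted economical runs, those on instances of least size are $2$-irreducible.

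### 4.2 The Length of Irreducible Runs

**Lemma 4.** *One can compute $\gamma>0$ from $\mathcal S$ and the observer, independently of $K$, such that for $h\in\{1,2\}$, every $h$-irreducible run on $n$ components has at least $\gamma\, n\lambda_{hd}(n)-n$ events.*

*Proof.* For a part $F$, let $W(F)$ be $|F|$ plus the sum of the loads of its nodes. We prove by induction on $s$ that there is a computable $\gamma_s>0$ such that

$$W(F)\ge\gamma_s\,|F|\,\lambda_{hj}(|F|)\tag{6}$$

whenever $F$ has a $(j,s)$-decomposition. The lemma then follows from Theorem 1, since each event has at most $\alpha$ participants.

For a single node, (6) holds with $\gamma_0=1$. For a union of at most $B$ parts, apply the induction hypothesis to the largest part. By (5), this loses a factor of at most $B^2$.

Let $F$ be the union of a chain $P_1,\dots,P_L$ with nodes $e_0,\dots,e_L$, where the pieces have $(j-1,s)$-decompositions. We first show that

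$$W(F)\ge L\,\lambda_h(L)/(48D).\tag{7}$$

Let $a_k$ be the number of events on links that meet $F$ and cross $e_k$. By the definition of a chain, $\sum_ka_k$ is at most twice the sum of the loads in $F$. Choose $k^*$ such that $a_{k^*}$ is minimal. For $k\ne k^*$, the context between $e_k$ and $e_{k^*}$ has a trace of length at most $a_k+a_{k^*}\le2a_k$. The contexts obtained on the same side of $e_{k^*}$ have different sizes. They therefore have different profiles if $h=1$, and different extended profiles if $h=2$.

Let $\ell$ be a median of $a_0,\dots,a_L$, and let $E=\exp_h(D(2\ell+1))$. At least $L/2$ and at most $2E+1$ indices have $a_k\le\ell$. Hence $L\le6E$, and $\lambda_h(L)\le6D(2\ell+1)$ by (5). At least $L/2$ indices have $a_k\ge\ell$, so

$$W(F)\ge L+L\ell/4\ge L(2\ell+1)/8.$$

This proves (7).

Put $N=|F|$. If $j=1$, every piece has at most $B^s$ nodes. Then $L\ge N/B^s$, and (6) follows from (7) and (5).

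If $j\ge2$, let $x=\sqrt{\lambda_h(N)}$. By (5),

$$\lambda_{hj}(N)=\lambda_{h(j-1)}(x^2)\le2\lambda_{h(j-1)}(x)\le 2x.\tag{8}$$

If the pieces with at least $x$ nodes contain half of $F$, the induction hypothesis and (8) give

$$W(F)\ge\gamma_s\,(N/2)\,\lambda_{h(j-1)}(x)\ge\gamma_s\,N\lambda_{hj}(N)/4 .$$

Otherwise the smaller pieces contain half of $F$, so $L\ge N/(2x)\ge\sqrt N/2$. Then $x^2=\lambda_h(N)\le\lambda_h(4L^2)\le8\lambda_h(L)$. By (7) and (8),

$$W(F)\ge\frac{N}{2x}\cdot\frac{x^2}{8}\cdot\frac1{48D}\ge\frac{N\lambda_{hj}(N)}{1536\,D}.$$

Taking $\gamma_{s+1}$ to be the least of the constants obtained completes the induction. ∎

### 4.3 Cut-offs and Definable Reachability

We say that $f$ is *effectively below* $n\lambda_d(n)$ if, from any rational $\varepsilon>0$, one can compute a number beyond which $f(n)\le\varepsilon\, n\lambda_d(n)$. The function $f(n)=n$ is an example.

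**Theorem 2.** *Let $\mathcal R$ satisfy Assumption 1 and have growth $\Theta(r^d)$. From $\mathcal S$ and $\mathit{Bad}$ one can compute $\gamma>0$ such that, if a smallest unsafe instance has $n$ components, then all its runs to $\mathit{Bad}$ have at least $\gamma\,n\lambda_d(n)-n$ events.*

*Consequently, let $f$ be effectively below $n\lambda_d(n)$. Given also a constant $C$ such that $\mathrm{diam}(n)\le Cf(n)$ for all $n$, one can compute a number $N$ such that $\mathcal S$ is safe if and only if its instances with at most $N$ components are safe.*

*Proof.* Take an automaton for $\mathit{Bad}$ as the observer. On a smallest unsafe instance, every run to $\mathit{Bad}$ is $1$-irreducible, so Lemma 4 applies. One of these runs has at most $Cf(n)$ events. Hence $\gamma\,n\lambda_d(n)-n\le Cf(n)$, which fails for all $n$ beyond a computable $N$. ∎

The next result needs no bound to be supplied. Let $\mathit{Reach}_K$ be the set of configurations reached by runs in which all loads are at most $K$.

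**Lemma 5.** *For each $K$, the set $\mathit{Reach}_K$ is effectively definable in WS$\kappa$S.*

*Proof.* Guess a wiring. For each component, guess a list of at most $K$ entries, each consisting of one of its links and an interaction. These data form a labeling over a finite alphabet. We require three conditions.

1. The transitions listed at each component lead from its initial state to its state in the configuration.
2. All participants of a link list the same sequence of interactions for that link. Their $i$-th entries for the link are regarded as one event.
3. The relation that holds between two events when the first precedes the second in some list is acyclic.

An event is represented by a node and a bounded index, and transitive closure is definable in WS$\kappa$S. So all three conditions are definable. Every run with loads at most $K$ gives such a labeling. Conversely, any linear order that extends the relation in condition 3 is a run. ∎

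**Theorem 3.** *Let $\mathcal R$ satisfy Assumption 1 and have growth $\Theta(r^d)$, and let $\mathcal S$ be a system over $\mathcal R$.*

1. *If $\mathrm{msg}(n)=o(n\lambda_d(n))$, then the loads of all runs are bounded by a constant. In particular, $\mathrm{msg}(n)=O(n)$.*
2. *If $\mathrm{eco}(n)=o(n\lambda_{2d}(n))$, then the loads of all economical runs are bounded by a constant.*

*In both cases the reachable configurations are defined by a WS$\kappa$S formula that can be computed from $\mathcal R$ and $\mathcal S$. Parametric safety is therefore decidable for these systems.*

*Proof.* (1) Suppose that, for every $K$, some run has a load of at least $K$. Let $n_K$ be the least size of an instance with such a run. Use the observer that checks whether some load bit is set, which does not depend on $K$. By Lemma 4,

$$\mathrm{msg}(n_K)\ge\gamma\,n_K\lambda_d(n_K)-n_K .$$

Moreover, $\mathrm{msg}(n_K)\ge K$. The function $\mathrm{msg}$ is nondecreasing, and it is finite by hypothesis, so $n_K$ tends to infinity. This contradicts the hypothesis.

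(2) The same argument applies to economical runs, with $h=2$.

Every reachable configuration has an economical run. So, in both cases, $\mathit{Reach}_K$ is the set of all reachable configurations for some $K$. To find such a $K$, test for $K=0,1,2,\dots$ whether $\mathit{Reach}_K$ is closed under events. By Lemma 5, this is a sentence of WS$\kappa$S, and it holds exactly when $\mathit{Reach}_K$ contains all reachable configurations. It remains to check whether $\mathit{Reach}_K$ meets $\mathit{Bad}$. ∎

## 5 Undecidability at the Threshold

We now keep $\mathcal R$ fixed and vary only the behaviors. Fix a Turing machine $M$, started on the empty tape. All interactions below change the states of at most two participants. The other participants take a self-loop, whatever their state.

Each system starts with a *preamble* for a WS$\kappa$S property $\varphi$ of labeled rewriting trees. Once a component has heard from all its children, it guesses its own label and sends its parent the resulting state of a bottom-up automaton for $\varphi$. The root makes its guess during its last reception. If the automaton accepts, the root sends a start signal down the tree. By Assumption 1, the necessary links exist. The preamble takes at most $2n$ events, and the signal is sent only if the guessed labeling satisfies $\varphi$.

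### 5.1 Token Machines

The *guests* are either the $d$-combs, for a fixed finite $d$, or the binary trees in which every node has zero or two children. A *token machine* is a deterministic finite control that starts at the root of a guest. In each step it sees which neighbors the current node has, reads and rewrites a symbol stored at that node, and moves to a neighbor. It may also block, or raise an error.

**Lemma 6.** *Let $\mathcal R$ have bounded degree, fix $b$, and let $f$ be nondecreasing. Suppose that a token machine makes at most $f(N)$ moves on every guest with $N$ nodes. Then one can construct a system over $\mathcal R$ with $\mathrm{msg}(n)\le2n+bf(n)$, in which an error state is reachable if and only if the machine raises an error on some guest that is $b$-embedded in an instance.*

*Proof.* The label guessed by a component contains a color and tells whether the component is a node of the guest, and whether it is the root of the guest. For each neighbor in the guest, it also contains a *route*, which is a word of at most $b$ colors.

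The property $\varphi$ states that distinct components at distance at most two have different colors. A route therefore describes at most one path. It also states that all routes exist, end in guest nodes and define a guest with the marked root. These conditions are definable in WS$\kappa$S. Since the degree is bounded, a fixed number of colors suffices to describe every $b$-embedded guest.

On receiving the start signal, the root of the guest creates the token. To simulate a move, the token carries the control state and the rest of the route. It passes, over any link, to the adjacent component that has the next color. This component is unique, so the simulation is exact. Each move takes at most $b$ events, and $N\le n$. ∎

**Lemma 7.** *For finite $d\ge1$, one can construct from $M$ a token machine that makes $O(N\lambda_d(N))$ moves on every $d$-comb with $N$ nodes, with a computable constant. If $M$ does not halt, it never raises an error. If $M$ halts, it raises an error on all $m$-full $d$-combs with $m$ large enough.*

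*Proof.* Initially all nodes are alive. A *pass* over a path kills the first, third, fifth, … of its living nodes, and blocks if none remains. Thus $q$ passes succeed exactly when the path has at least $2^q$ nodes. A *sweep at level $j$* traverses the paths of levels $j,\dots,d$ and performs one pass over each path of level $j$.

Let $N_j$ be the number of nodes on paths of level $j$. For $j<d$, the number of paths of level $j$ is $N_{j+1}$. So $N_{j+1}\le N_j$, and a sweep at level $j$ takes $O(N_j)$ moves. Let $q_j$ be the number of completed sweeps at level $j$. Then

$$q_j\le\log_2N,\qquad N_j\ge2^{q_j}N_{j+1}\quad(j<d).\tag{9}$$

The sweeps are ordered by a *controller*. This is a Turing machine that uses the path of level $d$ as its tape, and blocks if it runs out of tape. The position of its head stays marked during a sweep. The controller works in phases. In each phase it does the following.

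1. It orders one sweep at level $1$.
2. For $j=1,\dots,d-1$ in turn, it orders sweeps at level $j+1$ until $q_{j+1}=2^{q_j}$.
3. It simulates one more step of $M$, and raises the error if $M$ has halted.

The controller stores the counters $q_j$ and the configuration of $M$. Its running time is polynomial in the number of sweeps ordered, which is at most $d\log_2N+1$ by (9). So it makes $O(N)$ moves of its own.

At most $2^{q_j}$ sweeps are ever started at level $j+1$. By (9), they take $O(2^{q_j}N_{j+1})=O(N_j)$ moves in total. Hence all sweeps above level $1$ take $O(N)$ moves.

After $k$ completed phases, the path of level $d$ has at least $2^{q_d}\ge\exp_d(k)$ nodes. So $k\le\lambda_d(N)$. At most $\lambda_d(N)+1$ sweeps are therefore started at level $1$, and each takes $O(N)$ moves.

An error is raised only if $M$ halts. If $M$ halts, the controller needs finitely many tape cells and sweeps, and they are available on every $m$-full comb with $m$ large enough. ∎

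**Lemma 8.** *One can construct from $M$ a token machine that makes $O(N)$ moves on every binary guest with $N$ nodes, with a computable constant. If $M$ does not halt, it never raises an error. If $M$ halts, it raises an error on all sufficiently high perfect binary trees.*

*Proof.* The machine checks, in post-order, that every subtree is perfect. At an inner node, both child subtrees are already known to be perfect. The machine compares their heights by alternately marking one more node on each of their leftmost branches. It blocks if the heights differ, and erases the marks otherwise.

The comparison takes $O((h+1)^2)$ moves, where $h$ is the smaller height. Charge these moves to a child subtree of height $h$. Perfect subtrees of height $h$ are disjoint, so there are at most $N/2^h$ of them. The total is $\sum_hO((h+1)^2N/2^h)=O(N)$.

If the whole guest is perfect, of height $h$, the machine simulates $M$ on the leftmost branch. Before each simulated step it marks a new node of this branch, and blocks if there is none. This takes $O((h+1)^2)=O(N)$ moves. It raises the error if $M$ halts. ∎

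### 5.2 The Threshold Is Exact

**Theorem 4.** *Let $\mathcal R$ satisfy Assumption 1, and let $d\in\{1,2,\dots,\infty\}$ be as in Theorem 1. From a Turing machine $M$ one can compute a system $\mathcal S_M$ over $\mathcal R$ and a constant $C$ such that $\mathrm{msg}(n)\le C\,n\lambda_d(n)$ for all $n$, and some component of some instance can reach an error state if and only if $M$ halts.*

*Hence parametric safety is undecidable under this bound, even when $C$ is given. Moreover, some safe system within the bound has no WS$\kappa$S-definable inductive invariant that excludes the error state.*

*Proof.* In case 1 of Theorem 1, combine Lemmas 6 and 7. In case 2, combine Lemmas 6 and 8. The constant $b$ depends only on $\mathcal R$.

In case 3, convert $M$ into a deterministic finite automaton with one queue, which accepts if and only if $M$ halts. The preamble marks one component as the *hub*, and its neighbors as *cells*. The root then releases a write pointer and a read pointer. Each pointer traverses the rewriting tree once, in depth-first order. It stops at each cell and waits there for an interaction with the hub.

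The hub runs the finite control. To enqueue a symbol, it interacts with the cell that holds the write pointer, stores the symbol there and releases the pointer. To dequeue, it interacts with the cell that holds the read pointer, provided that this cell has been written, and releases that pointer. Both pointers meet the cells in the same order, so the queue is simulated exactly until the cells run out. The hub enters the error state if the automaton accepts. Each cell interacts with the hub at most twice, and each pointer makes fewer than $2n$ moves, so $\mathrm{msg}(n)\le8n$. As the degree is unbounded, every finite computation is simulated on some instance.

Finally, the existence of a definable inductive invariant that excludes the error state is semi-decidable, and so is unsafety. If every safe $\mathcal S_M$ had such an invariant, halting would be decidable. ∎

Since $\mathrm{diam}\le\mathrm{eco}\le\mathrm{msg}$, the same theorem shows that the threshold of Theorem 2 cannot be raised.

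For the measures $\mathrm{diam}$ and $\mathrm{eco}$, undecidability extends to deadlock freedom of the instances with at least two components. Forward the error to the root along the tree, and give the root an idle interaction that is enabled until the error arrives. Idle events do not occur in economical runs, and a deadlock is reachable exactly when $M$ halts.

For linear bounds, we obtain a dichotomy that also has a form without any promise on the input.

**Corollary 1.** *For a rewriting system $\mathcal R$ that satisfies Assumption 1, the following are equivalent, and it is decidable whether they hold.*

1. *$\mathcal R$ has polynomial growth.*
2. *For every system over $\mathcal R$ with $\mathrm{eco}(n)=O(n)$, the reachable configurations are definable in WS$\kappa$S.*
3. *Parametric safety is decidable for the systems over $\mathcal R$ with $\mathrm{eco}(n)=O(n)$.*
4. *It is decidable, given any system over $\mathcal R$, a formula $\mathit{Bad}$ and an integer $C$, whether the system is safe and satisfies $\mathrm{msg}(n)\le Cn$ for all $n$.*

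*Proof.* Condition 1 is decidable by Theorem 1. If it fails, then $d=\infty$, and Theorem 4 refutes conditions 2, 3 and 4. If it holds, Theorem 3 gives conditions 2 and 3.

For condition 4, compute $N$ such that $\gamma\,n\lambda_d(n)-n>Cn$ for all $n>N$, where $\gamma$ is the constant from the proof of Theorem 3. If $\mathrm{msg}(n)\le Cn$ for all $n$, then every number $n_K$ of that proof is at most $N$. Hence no load exceeds $CN$.

A run that violates this bound has a prefix whose largest load is exactly $CN+1$. The encoding of Lemma 5 lets us test whether such a run exists, and if it does we answer negatively. Otherwise all runs are encoded by a regular set of labeled trees. We count each event at its first participant, and use Parikh's theorem to decide whether some encoded run has more than $Cn$ events. Safety is decided using $\mathit{Reach}_{CN}$. ∎

## 6 Conclusions and Future Work

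For linked inductive definitions, the growth of the architecture determines how much communication is compatible with automatic verification. Growth $\Theta(r^d)$ gives the exact threshold $n\log^{(d)}n$ on the length of runs. Below it, WS$\kappa$S invariants are complete for safety. With faster growth, a linear number of interactions already makes safety undecidable. The invariants in our completeness result describe runs of bounded load, and we make no such claim for the trap invariants of [3].

Two questions remain open. For economical runs, we have decidability below $n\log^{(2d)}n$ and undecidability at $n\log^{(d)}n$, but we have not located the threshold between them. For shortest runs we prove a cut-off and no definability result, in line with the absence of a gap for the corresponding time measure of one-tape machines [18]. The second question concerns definitions that are not linked. Assumption 1 cannot simply be dropped: stars have unbounded degree, yet the reachability of an error state is decidable for them [10].
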